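\documentclass[10pt,a4paper]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\myequal}{\mathsf{myequal}}
\newcommand{\NOT}[1]{\mathsf{not\_}#1}
\newcommand{\crr}{\mathrm{crr}}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\rrm}{\mathrm{rr}_{\mathrm{my}}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sdb}{\mathrm{sdb}}
\newcommand{\spb}{\mathrm{spb}}
\newcommand{\udb}{\mathrm{udb}}
\newcommand{\upb}{\mathrm{upb}}

\begin{document}

\title{A Short Completeness Proof for Range-Restriction,\\
Shifting and Blocking with Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

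\begin{abstract}
Bottom-up model generators are commonly run on a transformed version of
their input. Baumgartner and Schmidt proved that their combinations of
range-restriction, shifting and blocking turn any finite clause set into a
range-restricted one, take quadratic time, and are complete for first-order
logic with equality. This paper gives a short, self-contained proof of that
theorem. In every model of the transformed set that interprets equality as
identity, the domain predicate defines a substructure, and this substructure
satisfies the input. The argument needs no Herbrand models, no
reinterpretation of function symbols and no equality axioms. We also prove
the theorem for the variant recommended for use with provers, in which
positive equations are renamed. For that variant we apply Baumgartner and
Schmidt's default-value construction to an arbitrary model, so that equality
again needs no separate treatment.
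\end{abstract}

\section{Introduction}
\label{sec:introduction}

Bottom-up model generation (BUMG) methods, such as hyperresolution, build
models by forward inference. On range-restricted clauses all the positive
clauses they derive are ground. The classical way of obtaining such clauses,
due to \citet{MB88}, is to guard variables by a predicate $\dom$ that
enumerates the Herbrand universe. \citet{BS06,BS16,BS20} introduced a
range-restriction that creates terms on demand, and combined it with shifting
and with blocking. Their main theoretical result
\citep[Theorem~1]{BS16} concerns twenty such combinations. Each yields
range-restricted clauses in quadratic time, and each is complete with respect
to equality: if the output has a model, so has the input. All numbering and
comparisons below refer to this 2016 text.

The first contribution of the present paper is a simpler proof of that
theorem. The original proof takes a Herbrand model, builds a quasi-Herbrand
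interpretation with new functions, and verifies it by reading valuations as
substitutions (their Proposition~1). Equality is dealt with in a second pass,
by adjoining the equality axioms and following them through the
transformations (their Corollaries~1 and~2). For classical range-restriction
it relies on \citet{MB88} and \citet{BY00}. We replace the treatment of both
range-restrictions by one observation: when equality is identity, the
extension of $\dom$ is already closed under all functions. The required model
is then a substructure of the given one.

The second contribution concerns a variant in which positive equations are
renamed to a predicate $\myequal$. Baumgartner and Schmidt recommend it for
actual provers, and state without proof that the change preserves
satisfiability with equality. Here the extension of $\dom$ need not be
closed. We give a short direct proof for this variant, which also yields
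their Proposition~1, where equality is uninterpreted.

The ingredients have the following origins. Relativization to a unary
predicate, and the preservation of universal sentences in substructures, are
textbook model theory. That the domain clauses for equality simplify to
$\dom(x)$ was noticed by \citet[Section~4]{BS16} themselves. They treat it as
a practical obstacle, whereas we use it as a proof. Our argument for the
$\myequal$ variant takes from their Proposition~1 both the use of a default
value and the passage from clause body to clause head. What changes is that
it is carried out in an arbitrary structure, which removes the substitution
calculations and the second pass. Extending partial structures to total ones
is also a familiar device elsewhere, for example in local theory extensions
\citep{Sofronie05}.

Section~\ref{sec:definitions} fixes notation. Sections~\ref{sec:rr},
\ref{sec:shifting} and~\ref{sec:blocking} treat range-restriction, shifting
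and blocking, and Section~\ref{sec:main} proves the theorem. The
transformations are those of \citet{BS16}. No result of the cited papers is
assumed.

\section{Basic Definitions}
\label{sec:definitions}

A \emph{clause} $\calH \gets \calB$ has a disjunction of atoms as its
\emph{head} $\calH$ and a conjunction of atoms as its \emph{body} $\calB$.
Its variables are universally quantified. It is \emph{range-restricted} if
each of its variables occurs in $\calB$. A \emph{proper functional term} is a
term $f(t_1,\ldots,t_n)$ with $n \geq 1$.

A \emph{clause set} is finite and comes with a finite signature
$\Sigma_f \cup \Sigma_P$. The function symbols $\Sigma_f$ include the
constants. As in \citet{BS16}, the predicate symbols $\Sigma_P$ always
include the equality symbol $\approx$. Each transformation refers to the
signature of the set it is applied to. The auxiliary symbols $\dom$, $\sub$,
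$\myequal$, $\NOT{P}$ and $\not\approx$ are not in the signature of the
original input.

The \emph{size} of a clause set is its number of symbol occurrences, plus
$n+1$ for each $n$-ary symbol of the signature that does not occur in it.
Handling one symbol takes unit time.

An \emph{interpretation} $I$ is a first-order structure with an arbitrary
non-empty domain $|I|$. It is an \emph{E-interpretation} if $\approx^I$ is
the identity on $|I|$. An \emph{E-model} is a model of this kind, and a
clause set with an E-model is \emph{E-satisfiable}. Requiring only that
$\approx^I$ be a congruence gives the same notion of E-satisfiability, by
passing to the quotient. A non-empty subset of $|I|$ that is closed under all
functions of $I$ determines a \emph{substructure}, obtained by restricting
the functions and relations to it.

\section{Range-Restricting Transformations}
\label{sec:rr}

The set $\rr(M)$ is obtained from a clause set $M$ in five steps.
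\begin{description}
\item[(1) A first element.]
Choose a constant $c$, old or new, and add $\dom(c) \gets \top$.

\item[(2) Body terms.]
For every body atom $P(t_1,\ldots,t_n)$ in $M$, put $s_j = t_j$ if $t_j$ is a
variable, and let the remaining $s_j$ be distinct fresh variables. For every
$t_i$ that is not a variable, add
\[ \dom(t_i) \gets P(s_1,\ldots,s_n). \]

\item[(3) Guards.]
In every clause present so far, add to the body the \emph{guard} $\dom(x)$
for each variable $x$ that occurs only in the head.

\item[(4) Arguments of predicates.]
For every $n$-ary $P \in \Sigma_P$ and $1 \leq i \leq n$, add
\[ \dom(x_i) \gets P(x_1,\ldots,x_n). \]

\item[(5) Arguments of functions.]
For every $n$-ary $f \in \Sigma_f$ and $1 \leq i \leq n$, add
\[ \dom(x_i) \gets \dom(f(x_1,\ldots,x_n)). \]
\end{description}
The classical transformation $\crr$ performs only Steps~(1) and~(3), and then
adds, for every $n$-ary $f \in \Sigma_f$ with $n \geq 0$, the clause
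\begin{equation}
\tag{$\dagger$}\label{eq:closure}
\dom(f(x_1,\ldots,x_n)) \gets \dom(x_1) \land \cdots \land \dom(x_n).
\end{equation}

\begin{proposition}[Completeness of range-restriction wrt.\ E-interpretations]
\label{prop:sub}
Let $I$ be an E-model of $\crr(M)$ or of $\rr(M)$. Then $D = \dom^I$
determines a substructure of $I$, which is an E-model of $M$.
\end{proposition}

\begin{proof}
By Step~(1), $c^I \in D$. For $\crr$, the clauses~\eqref{eq:closure} say that
$D$ is closed under the functions. For $\rr$, Step~(4) supplies
$\dom(x) \gets x \approx y$, and taking $y = x$ gives $D = |I|$. Under a
valuation into $D$ all guards are true. By Step~(3), every clause of $M$ is
therefore true under this valuation in $I$, and hence in the substructure.
\end{proof}

This is all that the theorem, for $\crr$ and $\rr$ as defined, needs about
the models of these two transformations. The rest of the section deals with
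the variant.

A prover that derives $\dom(x)$ loses the benefit of the guards. The variant
$\rrm$ is designed to avoid this. It replaces every head atom $s \approx t$
of $M$ by $\myequal(s,t)$, performs Steps~(1)--(5) with $\myequal$ in place
of $\approx$ in Step~(4), and adds
\begin{equation}
\tag{$\ddagger$}\label{eq:myequal}
x \approx y \gets \myequal(x,y).
\end{equation}

Substructures no longer suffice. Let $M$ consist of $p(x) \gets \top$ and
$q(f(x)) \gets r(x)$. On the Herbrand universe $\{c, f(c), \ldots\}$, let
$\approx$ be the identity, let $\dom$ and $p$ hold of $c$ alone, and let the
other relations be empty. This is an E-model of $\rrm(M)$. It falsifies
$p(f(c))$ and has no proper substructure. Sending $f(c)$ back to $c$,
however, gives a model of $M$ on $\{c\}$, and the same repair always works.

\begin{proposition}[Completeness of range-restriction with $\myequal$]
\label{prop:default}
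Let $I$ be any model of $\rrm(M)$ or of $\rr(M)$. Then $M$ has a model $J$
with domain $D = \dom^I$. If $I$ is an E-interpretation, so is $J$.
\end{proposition}

\begin{proof}
By Step~(1), $c^I \in D$. Let the relations of $J$ be those of $I$ restricted
to $D$; the identity restricts to the identity. For a tuple $\bar d$ from
$D$, let $f^J(\bar d)$ be $f^I(\bar d)$ if this lies in $D$, and $c^I$
otherwise. Fix a valuation $\mu$ into $D$, and write $t^I$ and $t^J$ for the
values of a term $t$ under $\mu$. Then
\begin{equation}
\tag{$*$}\label{eq:agree}
t^I \in D \quad\text{implies}\quad t^J = t^I .
\end{equation}
Indeed, by Step~(5) all subterms of such a $t$ have their $I$-values in $D$,
so the evaluation of $t$ in $J$ never uses the default case.

Suppose the body of a clause of $M$ is true in $J$ under $\mu$, and let
$P(t_1,\ldots,t_n)$ be one of its body atoms. Then
$(t_1^J,\ldots,t_n^J) \in P^I$. Give each fresh variable $s_j$ of Step~(2)
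the value $t_j^J$, and keep $\mu$ elsewhere. This makes $P(s_1,\ldots,s_n)$
and all guards true in $I$. Hence every $t_i^I$ lies in $D$, by Step~(2) or
because $t_i$ is a variable. By~\eqref{eq:agree}, $P(t_1,\ldots,t_n)$ is true
in $I$.

So the body and the guards of the transformed clause are true in $I$ under
$\mu$, and therefore so is one of its head atoms. By Step~(4) the arguments
of this atom have their $I$-values in $D$. The corresponding head atom of the
original clause has the same arguments and is true in $I$, by
\eqref{eq:myequal} if it was renamed. By~\eqref{eq:agree} it is true in $J$.
\end{proof}

\section{Shifting Transformation}
\label{sec:shifting}

Shifting moves proper functional terms out of clause bodies. The set $\sh(M)$
is obtained from $M$ in two steps.
\begin{description}
\item[(1) Partial flattening.]
In each clause, replace every proper functional term $t$ that is an argument
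of a non-equational body atom by a fresh variable $u$, and add $t \approx u$
to the body. Add the clause $x \approx x \gets \top$.

\item[(2) Basic shifting.]
In each clause, delete every body atom $P(\bar t)$ that contains a proper
functional term, and add $\NOT{P}(\bar t)$ to the head. For each predicate
symbol $P$ concerned, add the \emph{consistency clause}
\[ \bot \gets P(x_1,\ldots,x_n) \land \NOT{P}(x_1,\ldots,x_n). \]
When $P$ is $\approx$, the symbol $\NOT{P}$ is written $\not\approx$.
\end{description}

\begin{proposition}[Completeness of shifting wrt.\ E-interpretations]
\label{prop:shift}
Every E-model of $\sh(M)$ is a model of $M$.
\end{proposition}

\begin{proof}
By the consistency clauses, $\NOT{P}(\bar t)$ implies $\lnot P(\bar t)$, so
the flattened clauses hold. Substituting for each $u$ its term $t$ gives back
the original clauses, with extra body atoms $t \approx t$, which are true.
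\end{proof}

The clause $x \approx x \gets \top$ plays no part. All our results hold also
when it is omitted, as it is in Baumgartner and Schmidt's implementation.

\section{Blocking}
\label{sec:blocking}

Blocking is applied after range-restriction and lets a prover try out
identifications of terms. It comes in four forms: subterm domain blocking
($\sdb$), subterm predicate blocking ($\spb$), unrestricted domain blocking
($\udb$) and unrestricted predicate blocking ($\upb$). Each keeps all given
clauses, adds $\bot \gets x \approx y \land x \not\approx y$, and adds its own
case distinction:
\begin{align*}
\sdb:&\quad x \approx y \lor x \not\approx y \gets \sub(x,y)\\
\spb:&\quad x \approx y \lor x \not\approx y \gets \sub(x,y) \land p(x) \land p(y)\\
\udb:&\quad x \approx y \lor x \not\approx y \gets \dom(x) \land \dom(y)\\
\upb:&\quad x \approx y \lor x \not\approx y \gets p(x) \land p(y).
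\end{align*}
Here $p$ ranges over the unary predicate symbols other than $\dom$. The two
subterm forms also add
\begin{align*}
\sub(x,x) &\gets \dom(x)\\
\sub(x,f(x_1,\ldots,x_n)) &\gets
  \sub(x,x_i) \land \dom(x) \land \dom(f(x_1,\ldots,x_n)),
\end{align*}
the latter for every $n$-ary $f \in \Sigma_f$ and $1 \leq i \leq n$.

\section{Soundness and Completeness of the Transformations}
\label{sec:main}

Write $\id$ for the transformation that changes nothing. Theorem~1 of
\citet{BS16} is the case $\rho \in \{\crr,\rr\}$ of parts (i)--(iii) below.
Part~(iv) is the converse that they note after it.

\begin{theorem}[Soundness and completeness of the combined transformations
wrt.\ E-interpretations]
\label{thm:main}
Let $M$ be a clause set and let $\tr(M) = \tau(\rho(\sigma(M)))$, where
\[
\sigma \in \{\id,\sh\},\qquad
\rho \in \{\crr,\rr,\rrm\},\qquad
\tau \in \{\id,\sdb,\spb,\udb,\upb\}.
\]
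\begin{enumerate}[(i)]
\item Every clause of $\tr(M)$ is range-restricted.
\item If $M$ has size $m$, computing $\tr(M)$ takes time $O(m^2)$.
\item If $\tr(M) \cup \{x \approx x \gets \dom(x)\}$ has an E-model $I$, then
$M$ has an E-model with domain $\dom^I$.
\item Every E-model of $M$ expands to an E-model of
$\tr(M) \cup \{x \approx x \gets \dom(x)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $N = \sigma(M)$. Step numbers refer to Section~\ref{sec:rr}.

(i) Step~(3) makes the clauses then present range-restricted. The clauses
added later are those of Steps~(4) and~(5), \eqref{eq:closure},
\eqref{eq:myequal} and Section~\ref{sec:blocking}. In each of them every head
variable occurs in the body.

(ii) Shifting adds $O(1)$ symbols for each extracted term and each moved
atom, and at most one clause, of size $O(n+1)$, for each $n$-ary predicate
symbol, besides the reflexivity clause. So $N$ has size $O(m)$ and is
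obtained by one pass for each shifting step. The set $\tr(M)$ has a bounded
number of clauses for each clause of $N$, each argument of a body atom of
$N$, each signature symbol and each argument position of a signature symbol.
That makes $O(m)$ clauses. Each has size $O(m)$ and can be written in time
$O(m)$, its guards being found by marking the variables of its body.

(iii) Blocking only adds clauses, so $I$ is an E-model of $\rho(N)$.
Proposition~\ref{prop:sub}, or Proposition~\ref{prop:default} if
$\rho = \rrm$, gives an E-model of $N$ with domain $\dom^I$. It is a model of
$M$, either because $N = M$ or by Proposition~\ref{prop:shift}.

(iv) Let $\dom$ and $\sub$ be true everywhere, $\myequal$ the identity, and
each $\NOT{P}$, including $\not\approx$, the complement of $P$. If $c$ is
new, give it any value. Flattening, shifting, renaming and guarding then turn
each clause of $M$ into an equivalent one. Every additional clause has a
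$\dom$- or $\sub$-atom as its head, or has the head $x \approx x$ or
$x \approx y \lor x \not\approx y$, or is \eqref{eq:myequal}, or has the form
of a consistency clause. All of these are true.
\end{proof}

The bound in~(ii) is tight for $\rr$ as defined, since Step~(4) writes $n$
clauses with $n$ variables each for an $n$-ary predicate symbol. The linear
bounds that \citet{BS16} state separately are not part of their Theorem~1 and
are not claimed here.

\section{Conclusions}
\label{sec:conclusions}

With equality read as identity, completeness of the combined transformations
rests on three facts. Blocking only adds clauses, a model of $\crr(N)$ or
$\rr(N)$ contains a model of $N$ as a substructure, and $\sh(M)$ entails $M$.
Function values have to be changed only for the $\myequal$ variant, or for
$\rr$ with equality uninterpreted, and one argument covers both cases. The
resulting model always has the extension of $\dom$ as its domain. In
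particular, it is finite whenever that extension is.

\begin{thebibliography}{9}

\bibitem[Baumgartner and Schmidt(2006)]{BS06}
P.~Baumgartner and R.~A. Schmidt.
\newblock Blocking and other enhancements for bottom-up model generation
methods.
\newblock In \emph{Automated Reasoning (IJCAR 2006)}, LNAI 4130, pages
125--139. Springer, 2006.

\bibitem[Baumgartner and Schmidt(2016)]{BS16}
P.~Baumgartner and R.~A. Schmidt.
\newblock Blocking and other enhancements for bottom-up model generation
methods.
\newblock arXiv:1611.09014, 2016.

\bibitem[Baumgartner and Schmidt(2020)]{BS20}
P.~Baumgartner and R.~A. Schmidt.
\newblock Blocking and other enhancements for bottom-up model generation
methods.
\newblock \emph{Journal of Automated Reasoning}, 64(2):197--251, 2020.

\bibitem[Bry and Yahya(2000)]{BY00}
F.~Bry and A.~Yahya.
\newblock Positive unit hyperresolution tableaux and their application to
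minimal model generation.
\newblock \emph{Journal of Automated Reasoning}, 25(1):35--82, 2000.

\bibitem[Manthey and Bry(1988)]{MB88}
R.~Manthey and F.~Bry.
\newblock {SATCHMO}: A theorem prover implemented in {Prolog}.
\newblock In \emph{9th International Conference on Automated Deduction}, LNCS
310, pages 415--434. Springer, 1988.

\bibitem[Sofronie-Stokkermans(2005)]{Sofronie05}
V.~Sofronie-Stokkermans.
\newblock Hierarchic reasoning in local theory extensions.
\newblock In \emph{Automated Deduction (CADE-20)}, LNAI 3632, pages 219--234.
Springer, 2005.

\end{thebibliography}

\end{document}
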